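\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{times}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{ex}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\RGV}{R_{\sf GV}}

\title{Symbol-Pair Codes beyond the Gilbert-Varshamov Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gilbert-Varshamov bound is the exact limit of list decoding for symbol-pair codes. We ask whether it is also the limit for their minimum distance. Firstly, we show that it is not: for every prime power $q\ge 13$, there are linear symbol-pair codes over $\F_q$ whose asymptotic rate exceeds this bound on an interval of relative distances. The same holds for \emph{binary} linear codes in the $b$-symbol metric for every even $b\ge 18$. Secondly, we determine the excess up to logarithmic factors. At any fixed relative distance in $(0,1)$ and for large prime powers $q$, the best rate in the pair metric exceeds the bound by at least $\Omega(q^{-1/2}/\ln^3q)$ and at most $O(q^{-1/2}/\ln q)$. Finally, for large $q$ such codes can be sampled in polynomial time. If the relative distance is at least $3/4$, they can also be decoded up to half the designed distance in polynomial time, after a precomputation.
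\end{abstract}

\section{Introduction}

A symbol-pair read channel returns all pairs of adjacent symbols of a stored word, and some of these pairs may be wrong. Cassuto and Blaum~\cite{CB} proposed this model for dense storage media, together with the \emph{pair distance}, which governs error correction in it. Yaakobi, Bruck and Siegel~\cite{YBS} replaced pairs by windows of $b$ symbols and obtained the \emph{$b$-symbol distance}.

Liu, Xing and Yuan~\cite{LXY} determined the list decoding capacity of the pair metric. The supremum of the rates that allow polynomial lists at relative radius $\delta$ is the Gilbert-Varshamov rate $\RGV(\delta)$. The same function is the standard lower bound on the rate of codes of relative \emph{distance} $\delta$. In this paper, we ask whether the two problems have the same answer. Can the minimum pair distance of a code be asymptotically larger than the list decoding radius of every code of the same rate?

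In the Hamming metric, Tsfasman, Vl\u{a}du\c{t} and Zink~\cite{TVZ} answered this question affirmatively for squares $q\ge 49$. Random codes miss the Singleton bound by $\Theta(1/\ln q)$, and algebraic geometry codes miss it by at most $1/(\sqrt q-1)$. In the pair metric the comparison is reversed. Here random codes miss the Singleton bound by only $\Theta(1/(\sqrt q\ln q))$, and the Tsfasman-Vl\u{a}du\c{t}-Zink line lies below $\RGV$ for every $q$ (Remark~\ref{rmk:tvz}). One may instead take a code over $\F_{q^2}$ and write each of its symbols as two symbols of $\F_q$. However, a word of relative Hamming weight $\delta$ may then have relative pair weight as small as $3\delta/4$. Thus neither direct use of algebraic geometry codes gives an answer.

\subsection*{Previous results}
The asymptotic Gilbert-Varshamov bound for the pair metric is due to Cassuto and Litsyn~\cite{CL}. Song and Fujiwara~\cite{SF} studied the $b$-symbol version. Singleton bounds were proved in~\cite{Chee,DZG}, and Johnson and linear programming bounds in~\cite{EGY}. Further bounds appear in~\cite{ChenLiu,HChen,Luo}. We know of no earlier lower bound on the asymptotic rate that exceeds $\RGV$, for any $q$ and any $b\ge2$. For comparison, the improvements of the Gilbert-Varshamov bound for binary codes in the Hamming metric in~\cite{JV,Sag,YZ} multiply the code size by a factor linear in the length and leave the rate unchanged.

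Our proofs use several known ideas. Vl\u{a}du\c{t}~\cite{Vla} and Xing~\cite{Xing} improved bounds in the Hamming metric by choosing the divisor class of an algebraic geometry code through a count of effective divisors. Thommesen~\cite{Tho} combined an algebraic outer code with random inner maps to \emph{meet} the Gilbert-Varshamov bound, and Retter~\cite{Ret} averaged binary images of Reed-Solomon codes over column multipliers. Transfer matrices are a standard tool for Gilbert-Varshamov bounds in constrained coding~\cite{MR}. The closest result that we know in another metric is due to Randriam, Sok and Sol\'e~\cite{RSS}, who used curves over $\F_{p^2}$ to exceed the Gilbert bound for the Lee metric over $\F_p$.

\subsection*{Our results}
Let $\alpha(\delta)$ be the best asymptotic rate of linear codes over $\F_q$ with relative $b$-symbol distance $\delta$. We first prove a lower bound on $\alpha(\delta)$ which contains the Gilbert-Varshamov bound as a special case (Theorem~\ref{thm:main}). We deduce that $\alpha(\delta)>\RGV(\delta)$ on an interval of $\delta$ when $b=2$ and $q\ge13$, and also whenever $b\ge2$ and $q^b$ is a square not smaller than $2^{18}$ (Theorem~\ref{thm:cases}). The second case includes binary codes.

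Then, we estimate the excess (Theorem~\ref{thm:gain}). For the pair metric, fixed $\delta\in(0,1)$ and prime powers $q\to\infty$, we obtain
\begin{equation}\label{eq:pair}
\frac{(4-o(1))\sqrt{\delta(1-\delta)}}{\sqrt q\,\ln^3q}\;\le\;\alpha(\delta)-\RGV(\delta)\;\le\;\frac{(2+o(1))\sqrt{\delta(1-\delta)}}{\sqrt q\,\ln q}.
\end{equation}
The upper estimate comes from the Singleton bound. So our gain, although numerically small, is within a factor $O(\ln^2q)$ of what any code can achieve. For binary codes, fixed $\delta\in[0.41,0.59]$ and large even $b$, the excess lies between $\Omega(2^{-b/2}/b^2)$ and $O(2^{-b/2})$.

Finally, for large $q$ we give a randomized polynomial-time construction attaining the lower estimate in~\eqref{eq:pair}. For $\delta\ge3/4$, these codes have a decoder for half the designed distance which runs in polynomial time after a precomputation (Theorem~\ref{thm:dec}).

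The idea is as follows. In almost all words of a symbol-pair ball, the zero pairs are divided evenly between even and odd positions. A good code over $\F_{q^2}$ limits the number of zero pairs at even positions, so it avoids all these words. It does so at a cost of $1/(q-1)$ in rate, which for large $q$ is less than a random code pays. The remaining words are an exponentially small part of the ball, and we avoid them by randomizing the code.

\subsection*{Organization}
Section~2 collects definitions and known facts. In Section~3, we prove the new lower bound, show that it exceeds the Gilbert-Varshamov bound and estimate the difference. Section~4 contains the construction and the decoding algorithm.

\section{Preliminaries}

Throughout, $q$ is a prime power, $b\ge2$ is an integer and $Q=q^b$. The pair metric is the case $b=2$. Coordinates of $\bx=(x_0,\dots,x_{n-1})\in\F_q^n$ are indexed modulo $n$, and $n\ge b$.

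\begin{defn}(Read Vector and Distance)
The $i$th window of $\bx$ is $(x_i,\dots,x_{i+b-1})$. The read vector $\pi(\bx)\in(\F_q^b)^n$ is the list of all $n$ windows. Let $z(\bx)$ be the number of zero windows. The $b$-symbol weight of $\bx$ is $\wt_b(\bx)=n-z(\bx)$, and the $b$-symbol distance between $\bx$ and $\by$ is $\wt_b(\bx-\by)$.
\end{defn}

\begin{defn}(Blocks)
If $n=bN$, the $N$ windows whose index is divisible by $b$ are called blocks. The number of zero blocks of $\bx$ is denoted by $z_0(\bx)$.
\end{defn}

Let $k(n,d)$ be the largest dimension of a linear code in $\F_q^n$ with minimum $b$-symbol distance at least $d$, and put
\[
\alpha(\delta)=\limsup_{n\to\infty}\frac{k(n,\delta n)}{n}.
\]
The dependence on $q$ and $b$ is omitted from the notation.

\begin{lemma}(Singleton Bound, see \cite{Chee,DZG})\label{lem:sing}
A code in $\F_q^n$ with minimum $b$-symbol distance $d$ has at most $q^{n-d+b}$ codewords. In particular, $\alpha(\delta)\le1-\delta$.
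\end{lemma}

\begin{lemma}(Gilbert-Varshamov Bound, see \cite{CL,SF})
Let $\mB(r)=\{\bx\in\F_q^n:\wt_b(\bx)\le r\}$. For $0<\delta<1-1/Q$,
\[
\alpha(\delta)\ge\RGV(\delta):=1-\lim_{n\to\infty}\frac{\log_q|\mB(\delta n)|}{n}.
\]
\end{lemma}

For $b=2$, this is the function $1-\kappa_{sp}(\delta)$ of~\cite{LXY}. The existence of the limit and the bound for linear codes also follow from Lemma~\ref{lem:gv} and Theorem~\ref{thm:main} below.

We now recall some facts on function fields from~\cite{Sti}. Let $F$ be a function field with full constant field $\F_Q$, genus $g$ and class number $h$. There are $h$ divisor classes of each degree. For a divisor $G$ of degree $m\ge0$, the Riemann-Roch space satisfies $m+1-g\le\dim_{\F_Q}\mL(G)\le m+1$. The zeta function is the sum of $t^{\deg D}$ over all effective divisors $D$. For $0\le t<1/Q$ it equals
\begin{equation}\label{eq:zeta}
Z(t)=\frac{L(t)}{(1-t)(1-Qt)},\qquad\text{where}\quad L(t)=\prod_{j=1}^{2g}(1-\omega_jt),\quad|\omega_j|=\sqrt Q,\quad L(1/Q)=hQ^{-g}.
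\end{equation}
Let $A(Q)$ be Ihara's constant and put $\gamma=1/A(Q)$. By the definition of $A(Q)$, there is a sequence of function fields over $\F_Q$ with $N\to\infty$ rational places and $g/N\to\gamma$.

\begin{prop}(see \cite{Iha,TVZ,BBGS})\label{prop:ihara}
If $Q$ is a square, then $\gamma=1/(\sqrt Q-1)$. If $Q=p^{2k+1}$ with $p$ prime and $k\ge1$, then
\[
\gamma\le\frac12\left(\frac1{p^k-1}+\frac1{p^{k+1}-1}\right).
\]
\end{prop}

\section{Bounds on the rate of symbol-pair and $b$-symbol codes}

\subsection{Counting zero windows and zero blocks}

In this subsection, we count words according to both $z$ and $z_0$. For $u>0$, let $T(u)$ be the matrix indexed by $\{0,\dots,b-1\}$ whose nonzero entries are
\[
T_{j,0}=1-\frac1q\quad(0\le j\le b-1),\qquad T_{j,j+1}=\frac1q\quad(0\le j\le b-2),\qquad T_{b-1,b-1}=\frac uq.
\]
For $u,v>0$, all entries of $T(u)^{b-1}T(uv)$ are positive. Define $\rho(u,v)>0$ by requiring that $\rho(u,v)^b$ be the Perron root of this matrix, and put $\Phi(u,v)=\ln\rho(u,v)$. The function $\Phi$ is real analytic because the Perron root is simple. We write $\Phi_u$ and $\Phi_v$ for its partial derivatives. Note that $\rho(u,1)$ is the Perron root of $T(u)$.

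\begin{lemma}\label{lem:trace}
Let $\bx$ be uniform in $\F_q^n$. Then $\E[u^{z(\bx)}]=\tr T(u)^n$. If $n=bN$, then
\[
\E\big[u^{z(\bx)}v^{z_0(\bx)}\big]=\tr\big(T(u)^{b-1}T(uv)\big)^N\le b\,\rho(u,v)^n.
\]
\end{lemma}
\begin{proof}
Let $j_i$ be the number of consecutive zeros immediately before position $i$, counted cyclically and capped at $b-1$. This gives a bijection between the possible supports of $\bx$ and the closed walks $j_0,j_1,\dots,j_n=j_0$ in the graph of $T(1)$. The weight of a walk under $T(1)$ is the probability of the support. The step $j_i\to j_{i+1}$ is the loop at $b-1$ exactly when the window ending at position $i$ is zero. This window is a block exactly when $i\equiv b-1\pmod b$. Both trace formulas follow. The inequality holds since a $b\times b$ matrix has $b$ eigenvalues.
\end{proof}

\begin{lemma}\label{lem:gv}
The equation $u\Phi_u(u,1)=1-\delta$ defines a bijection between $\delta\in(0,1-1/Q)$ and $u=u_\delta\in(1,\infty)$. The function $\RGV$ is continuous, and
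\begin{equation}\label{eq:gv}
\RGV(\delta)=\max_{u>0}\frac{(1-\delta)\ln u-\Phi(u,1)}{\ln q},
\end{equation}
where the maximum is attained at $u_\delta$. Moreover, $b\,\Phi_v(u_\delta,1)=1-\delta$.
\end{lemma}
\begin{proof}
Let $\mathbf l$ and $\mathbf r$ be left and right Perron vectors of $T(u)$ with $\mathbf l\mathbf r=1$. The formula for the derivative of a simple eigenvalue gives, at $v=1$,
\[
\partial_u\rho=\mathbf l\,T'(u)\,\mathbf r,\qquad
\partial_v(\rho^b)=\mathbf l\,T(u)^{b-1}uT'(u)\,\mathbf r=\rho^{b-1}u\,\partial_u\rho.
\]
Hence $b\Phi_v(u,1)=u\Phi_u(u,1)$, which gives the last assertion. The matrix $T(1)$ is stochastic, and its stationary distribution has mass $q^{1-b}$ at $b-1$. Therefore $\Phi_u(1,1)=1/Q$.

By Lemma~\ref{lem:trace}, $\Phi(e^\mu,1)=\lim\frac1n\ln\E[e^{\mu z(\bx)}]$ for all real $\mu$, so this function of $\mu$ is convex. Its slope is $1/Q$ at $\mu=0$. The slope tends to $1$ as $\mu\to\infty$, because $u/q\le\rho(u,1)\le u$ for $u\ge1$. Being analytic and nonconstant, the slope is strictly increasing. This proves the bijection, and shows that the maximum in~\eqref{eq:gv} is attained at $u_\delta$.

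Since $\Phi(e^\mu,1)$ is finite and differentiable everywhere, the G\"artner-Ellis theorem~\cite[Theorem 2.3.6]{DZ} shows that $z(\bx)/n$ obeys a large deviation principle whose rate function $I$ is its Legendre transform. The function $I$ is continuous and nondecreasing on $(1/Q,1)$. Thus
\[
q^{-n}|\mB(\delta n)|=\Pr[z(\bx)\ge(1-\delta)n]=e^{-nI(1-\delta)+o(n)},
\]
which gives~\eqref{eq:gv} and the continuity of $\RGV$.
\end{proof}

The next lemma reduces the eigenvalue problem to two recurrences.

\begin{lemma}\label{lem:rec}
Let $\rho=\rho(u,v)$. Put $u_i=uv$ if $i\equiv b-1\pmod b$, and $u_i=u$ otherwise. There are positive sequences $(S_i)$ and $(Y_i)$ of period $b$ such that
\begin{equation}\label{eq:rec}
\rho S_{i+1}-S_i=\frac{u_i-1}{q}\,Y_i,\qquad
Y_{i+1}-\frac{u_i}{q\rho}\,Y_i=\frac{q-1}{Q\rho^b}\,S_{i+1}.
\end{equation}
For $v=1$ and $u>1$, we have $\rho>1$ and
\begin{equation}\label{eq:char}
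\rho^{b-1}(\rho-1)\Big(\rho-\frac uq\Big)=\frac{(q-1)(u-1)}{qQ}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\bp_0$ be a positive left Perron vector of $T(u)^{b-1}T(uv)$, and put $\bp_{i+1}=\rho^{-1}\bp_iT(u_i)$. These vectors are positive and have period $b$. Let $S_i$ be the sum of the entries of $\bp_i$, and let $Y_i=\bp_i(b-1)$. The last row of $T(u_i)$ sums to $1+(u_i-1)/q$ and the other rows sum to $1$. This gives the first recurrence.

Columns $0,\dots,b-2$ give $\bp_i(j)=(q-1)(q\rho)^{-j-1}S_{i-j-1}$ for $0\le j\le b-2$. The last column gives $q\rho Y_{i+1}=\bp_i(b-2)+u_iY_i$. Since $S_{i-b+1}=S_{i+1}$, the second recurrence follows.

If $v=1$, then $\bp_0$ is a Perron vector of $T(u)$, so both sequences are constant. The first recurrence then gives $\rho>1$, and the product of the two recurrences gives~\eqref{eq:char}.
\end{proof}

From now on, put
\[
\eta=\frac{q-1}{\sqrt{qQ}}\qquad\text{and}\qquad\rho_0=\rho(q,1)>1.
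\]
Equation~\eqref{eq:char} with $u=q$ reads
\begin{equation}\label{eq:rho0}
\rho_0^{(b-1)/2}(\rho_0-1)=\eta.
\end{equation}

\begin{rmk}\label{rmk:tvz}
By~\eqref{eq:rho0}, $\ln\rho_0<\eta<(\ln q)/\sqrt q$. Taking $u=q$ in~\eqref{eq:gv} gives $\RGV(\delta)>1-\delta-1/\sqrt q$. The Drinfeld-Vl\u{a}du\c{t} bound states that $A(q)\le\sqrt q-1$. Hence the Tsfasman-Vl\u{a}du\c{t}-Zink line $1-\delta-1/A(q)$ of the field $\F_q$ never reaches $\RGV$.
\end{rmk}

\subsection{A lower bound from random algebraic geometry codes}

Let $F/\F_Q$ have genus $g$, class number $h$ and distinct rational places $P_1,\dots,P_N$. Put $n=bN$ and fix an $\F_q$-linear bijection $\phi:\F_Q\to\F_q^b$. For an integer $m\ge0$, choose one divisor in each of the $h$ classes of degree $m$, with support disjoint from $\{P_1,\dots,P_N\}$. This is possible by weak approximation.

Pick $G$ uniformly among these $h$ divisors, and pick $\lambda_1,\dots,\lambda_N$ uniformly in $\F_Q^*$, all independently. Our code is the image of the $\F_q$-linear map
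\begin{equation}\label{eq:ev}
\ev:\mL(G)\to\F_q^n,\qquad f\mapsto\big(\phi(\lambda_1f(P_1)),\dots,\phi(\lambda_Nf(P_N))\big).
\end{equation}
For $\bx\in\F_q^n$, let $\nu(\bx)$ be the expected number of nonzero $f\in\mL(G)$ with $\ev(f)=\bx$. The word $\bx=\mathbf 0$ is allowed.

\begin{lemma}\label{lem:nu}
Fix $0<v<1$ and put $\theta=1+(Q-1)/v$. If $N$ is large enough in terms of $Q$ and $v$, then for all $\bx\in\F_q^n$,
\[
\nu(\bx)\le 2e^{1+2g/N}QN\cdot Q^{-g-N}\,\theta^m\,v^{z_0(\bx)}.
\]
\end{lemma}
\begin{proof}
Write $z_0=z_0(\bx)$, and let $J\subseteq\{1,\dots,N\}$ index the $N-z_0$ nonzero blocks of $\bx$. Call a pair $(G,f)$ with $0\ne f\in\mL(G)$ \emph{admissible} if $\{i:f(P_i)\ne0\}=J$. Over the choice of the $\lambda_i$, the event $\ev(f)=\bx$ has probability $(Q-1)^{z_0-N}$ for an admissible pair, and probability zero for any other pair.

For an admissible pair, the divisor
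\[
D=G+(f)-\sum_{i\notin J}P_i
\]
is effective, has degree $m-z_0$, and contains no $P_i$ with $i\in J$. It determines the class of $G$, hence $G$ itself, and then it determines $f$ up to a factor in $\F_Q^*$. The effective divisors containing no $P_i$ with $i\in J$ have generating function $(1-t)^{N-z_0}Z(t)$. So for $0<t<1/Q$ there are at most $t^{z_0-m}(1-t)^{N-z_0}Z(t)$ choices of $D$. Take $t=1/\theta$. Then $t<1/Q$ and $(Q-1)t/(1-t)=v$, so
\begin{equation}\label{eq:nu}
\nu(\bx)\le\frac{Q-1}{h}\,\theta^m\,v^{z_0}\,\frac{(1-t)^NZ(t)}{(Q-1)^N}.
\end{equation}

The series $(1-t)^NZ(t)$ counts effective divisors containing none of the $P_i$, so it is nondecreasing in $t$. For large $N$ we may therefore replace $t$ in this factor by $t'=(1-1/N)/Q$. We have
\[
(1-t')^N\le e\Big(1-\frac1Q\Big)^N\qquad\text{and}\qquad\frac1{(1-t')(1-Qt')}\le2N.
\]
Since $Q\ge4$, we have $|1-\omega_j/Q|\ge1-Q^{-1/2}\ge Q^{-1/2}$. Hence
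\[
|1-\omega_jt'|\le|1-\omega_j/Q|+\frac1{N\sqrt Q}\le\Big(1+\frac1N\Big)|1-\omega_j/Q|.
\]
By~\eqref{eq:zeta}, this gives $L(t')\le e^{2g/N}hQ^{-g}$. Substituting these estimates into~\eqref{eq:nu} proves the lemma.
\end{proof}

\begin{theorem}\label{thm:main}
For all $0<\delta<1$, $u\ge1$ and $0<v\le1$,
\[
\alpha(\delta)\ge R(\delta;u,v):=\frac{b(1-\delta)\ln u-b\,\Phi(u,v)+\gamma\ln Q}{\ln\big(1+(Q-1)/v\big)}-\gamma.
\]
\end{theorem}
\begin{proof}
By continuity we may assume that $v<1$. We may also assume that $R(\delta;u,v)>0$. Let $0<R<R(\delta;u,v)$. Take function fields with $N\to\infty$ and $g/N\to\gamma$, and put $m=\lceil RN\rceil+g$.

Call $f\in\mL(G)$ \emph{bad} if $f\ne0$ and $\wt_b(\ev(f))<\delta n$. A word $\bx$ of weight less than $\delta n$ satisfies $u^{z(\bx)-(1-\delta)n}\ge1$. By Lemmas~\ref{lem:nu} and~\ref{lem:trace}, the expected number of bad functions is at most
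\[
\sum_{\bx\in\F_q^n}\nu(\bx)\,u^{z(\bx)-(1-\delta)n}\le O(N)\cdot Q^{-g}\,\theta^m\,u^{-(1-\delta)n}\rho(u,v)^n.
\]
The logarithm of the right side, divided by $N$, tends to
\[
(R+\gamma)\ln\theta-\gamma\ln Q-b(1-\delta)\ln u+b\,\Phi(u,v)<0.
\]
So with probability $1-e^{-\Omega(n)}$ there is no bad function. In that case $\ev$ is injective, its image has minimum distance at least $\delta n$, and its dimension over $\F_q$ is at least $b(m+1-g)\ge Rn$.
\end{proof}

\subsection{Exceeding the Gilbert-Varshamov bound}

By Lemma~\ref{lem:gv}, $R(\delta;u_\delta,1)=\RGV(\delta)$. We now check when it pays to take $v$ slightly smaller than $1$. The resulting condition is the analogue of the one under which Vl\u{a}du\c{t}'s bound~\cite{Vla} exceeds the Gilbert-Varshamov bound in the Hamming metric.

\begin{lemma}\label{lem:crit}
If $0<\delta<1-1/Q$ and
\begin{equation}\label{eq:crit}
\RGV(\delta)+\gamma<\frac{Q}{Q-1}(1-\delta),
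\end{equation}
then $\alpha(\delta)>\RGV(\delta)$.
\end{lemma}
\begin{proof}
Put $r(v)=R(\delta;u_\delta,v)$, so that
\[
(r(v)+\gamma)\ln\big(1+(Q-1)/v\big)=b(1-\delta)\ln u_\delta-b\,\Phi(u_\delta,v)+\gamma\ln Q.
\]
Differentiating at $v=1$ and using Lemma~\ref{lem:gv}, we get
\[
r'(1)\ln Q=\frac{Q-1}{Q}\big(\RGV(\delta)+\gamma\big)-(1-\delta)<0.
\]
Hence $r(v)>r(1)=\RGV(\delta)$ for some $v<1$, and Theorem~\ref{thm:main} applies.
\end{proof}

Let $W(x)=(\sinh x)/x$, which is increasing for $x>0$, and let $\xi=\frac12\ln q$. We will use the relations
\begin{equation}\label{eq:W}
\frac{\eta}{\ln q}=\frac{W(\xi)}{\sqrt Q},\qquad W(\xi)\ge W\big(\tfrac12\ln2\big)=\frac1{\sqrt2\,\ln2}>1.02.
\end{equation}
Roughly, near $\delta=1/2$ a random code loses $W(\xi)/\sqrt Q$ against the Singleton bound, while an optimal curve over a square field $\F_Q$ loses $1/\sqrt Q$. The method reaches binary codes because $W(\xi)>1$ even for $q=2$.

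\begin{theorem}\label{thm:cases}
In each of the following cases, $\alpha(\delta)>\RGV(\delta)$ for all $\delta$ in a nonempty open interval:
\begin{enumerate}
\item $b=2$ and $q\ge13$;
\item $b\ge2$ and $q^b$ is a square with $q^b\ge2^{18}$. This includes $q=2$ with any even $b\ge18$.
\end{enumerate}
\end{theorem}
\begin{proof}
Define $\delta_0$ by $u_{\delta_0}=q$. Then $\RGV(\delta_0)=1-\delta_0-\log_q\rho_0$. By continuity, it suffices to verify~\eqref{eq:crit} at $\delta_0$, where it becomes
\begin{equation}\label{eq:crit0}
\log_q\rho_0+\frac{1-\delta_0}{Q-1}>\gamma.
\end{equation}
In both cases $Q=\ell^2$ for an integer $\ell\ge q$, and $\gamma=1/(\ell-1)$. Inequality~\eqref{eq:crit0} holds if $\rho_0>q^\gamma$. By~\eqref{eq:rho0}, the latter is equivalent to $\eta>q^{\gamma(b-1)/2}(q^\gamma-1)$, that is, to $\sinh\xi>\ell^{1+\gamma}\sinh(\gamma\xi)$. As $\xi\le\frac12\ln\ell$, it is enough that
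\[
W(\xi)>H(\ell):=\frac{\ell}{\ell-1}\cdot\ell^{1/(\ell-1)}\cdot W\Big(\frac{\ln\ell}{2(\ell-1)}\Big).
\]
Each of the three factors of $H(\ell)$ decreases with $\ell$. In the second case, $H(\ell)\le H(512)<1.015<W(\xi)$ by~\eqref{eq:W}. In the first case with $q\ge16$, we have $H(\ell)\le H(16)<1.29$ and $W(\xi)\ge W(\ln4)>1.35$.

Only $b=2$, $q=13$ remains. Here~\eqref{eq:rho0} gives $\rho_0=16/13$. Differentiating~\eqref{eq:char} at $u=13$ gives $\partial_u\rho=4/91$, so $1-\delta_0=13/28$. The left side of~\eqref{eq:crit0} is then larger than $0.0809+0.0027>1/12=\gamma$.
\end{proof}

\begin{ex}
For $b=2$, the bound of Theorem~\ref{thm:main} is explicit, since $q^2\rho(u,v)^2$ is the larger root of
\[
X^2-(u^2v+q^2-1)X+(q-1)^2(u-1)(uv-1).
\]
Take the prime $q=73$ and $\delta=80/153$. Then $u_\delta=73$ and $\rho_0=81/73$, so $\RGV(\delta)<0.4529$. The choice $u=219/2$, $v=4/9$ gives $\alpha(\delta)>0.4533$.
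\end{ex}

\subsection{The size of the improvement}

In this subsection $Q\to\infty$, while $q$ and $b\ge2$ may vary in any way. Since $\eta\le Q^{-1/4}$ and $b\le\log_2Q$, we have $b\eta=o(1/\ln^2Q)$. Define
\[
c(s)=\frac1b\sum_{j=0}^{b-1}e^{s(j-(b-1)/2)}=\frac1b\sum_{j=0}^{b-1}\cosh\Big(s\Big(j-\frac{b-1}2\Big)\Big),\qquad
y(a,c)=\frac{a+\sqrt{a^2+4c^2}}2.
\]
Thus $y(a,c)$ is the positive root of $y(y-a)=c^2$.

\begin{lemma}\label{lem:asy}
Fix $K>0$. For $|a|\le K$, $0\le s\le1/(2b)$ and all sufficiently large $Q$,
\[
\Phi\big(qe^{s+a\eta},e^{-bs}\big)=\eta\,y(a,c(s))+O(b\eta^2).
\]
The threshold for $Q$ and the implied constant depend only on $K$.
\end{lemma}
\begin{proof}
Put $w=e^{a\eta}$, $c=c(s)\in[1,2]$ and $\psi_i=s\cdot(i\bmod b)\in[0,1/2]$. In Lemma~\ref{lem:rec} we then have $u_i=qwe^{\psi_{i+1}-\psi_i}$, which is larger than $1$ for large $Q$. With $X_i=e^{-\psi_i}Y_i$, the recurrences~\eqref{eq:rec} become
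\begin{equation}\label{eq:rec2}
\rho S_{i+1}-S_i=\Big(we^{\psi_{i+1}}-\frac{e^{\psi_i}}q\Big)X_i,\qquad
X_{i+1}-\frac w\rho X_i=\frac{q-1}{Q\rho^b}\,e^{-\psi_{i+1}}S_{i+1}.
\end{equation}
For large $Q$, the coefficient in parentheses lies in $(0,2)$. Summing each equation over a period shows that $\rho>\max(1,w)$. Multiplying the two sums gives
\[
\Big(1-\frac{\max(1,w)}\rho\Big)^2\le(\rho-1)\Big(1-\frac w\rho\Big)\le\frac{2(q-1)}Q\le4\eta^2.
\]
Hence $\rho=1+O(\eta)$.

The right sides in~\eqref{eq:rec2} are positive, so $S_{i+1}\ge S_i/\rho$ and $X_{i+1}\ge wX_i/\rho$. By periodicity, all ratios $S_i/S_j$ and $X_i/X_j$ are therefore $1+O(b\eta)$. The averages of $e^{\psi_i}$ and of $e^{-\psi_i}$ over a period have product $c^2$. Summing and multiplying again, we now obtain
\[
(\rho-1)\Big(1-\frac w\rho\Big)=\Big(w-\frac1q\Big)\frac{q-1}{Q\rho^b}\,c^2\big(1+O(b\eta)\big)=c^2\eta^2\big(1+O(b\eta)\big).
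\]
Write $\rho=e^{\eta y}$, where $0<y=O(1)$. The last equation gives $y(y-a)=c^2+O(b\eta)$. As $c\ge1$, it follows that $y=y(a,c)+O(b\eta)$.
\end{proof}

\begin{theorem}\label{thm:gain}
Fix $\delta\in(0,1)$, and put $\sigma=\sqrt{\delta(1-\delta)}$ and $\Delta=2\sigma\eta/\ln q$. As $Q\to\infty$,
\begin{equation}\label{eq:gvasy}
\RGV(\delta)=1-\delta-\big(1+O(b\eta)\big)\Delta.
\end{equation}
If moreover $\gamma\le\Delta$, then
\[
\frac{6(1-\gamma/\Delta)^2-o(1)}{(b^2-1)\ln^2q}\,\Delta\;\le\;\alpha(\delta)-\RGV(\delta)\;\le\;(1+o(1))\Delta.
\]
The error terms may depend on $\delta$, but are uniform in $q$ and $b$.
\end{theorem}
\begin{proof}
For $y=y(a,c)$, the inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:amgm}
y-(1-\delta)a=\delta y+(1-\delta)(y-a)\ge2\sigma c,
\end{equation}
with equality exactly when $a=ca^*$, where $a^*=(1-2\delta)/\sigma$.

Substituting $u=qe^{a\eta}$ in~\eqref{eq:gv}, we get
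\[
\big(1-\delta-\RGV(\delta)\big)\frac{\ln q}\eta=\min_{a\in\mathbb R}\Big(\frac{\Phi(qe^{a\eta},1)}\eta-(1-\delta)a\Big).
\]
The function being minimized is convex. By Lemma~\ref{lem:asy}, on $[a^*-1,a^*+1]$ it is within $O(b\eta)$ of the fixed function $y(a,1)-(1-\delta)a$, whose only minimum is at $a^*$. So for large $Q$ its minimum lies in this interval and equals $2\sigma+O(b\eta)$. This proves~\eqref{eq:gvasy}. The upper estimate for $\alpha(\delta)-\RGV(\delta)$ now follows from Lemma~\ref{lem:sing}.

For the lower estimate, put $\beta=1-\gamma/\Delta\in[0,1]$ and choose
\begin{equation}\label{eq:choice}
s=\frac{12\beta}{(b^2-1)\ln q},\qquad c=c(s),\qquad u=qe^{s+ca^*\eta},\qquad v=e^{-bs}.
\end{equation}
Then $bs\le16/\ln Q=o(1)$, and $u\ge1$ for large $Q$. By Lemma~\ref{lem:asy} and the equality case of~\eqref{eq:amgm},
\begin{equation}\label{eq:num}
(1-\delta)\ln u-\Phi(u,v)=(1-\delta)(\ln q+s)-c\Delta\ln q+O(b\eta^2).
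\end{equation}
This is positive for large $Q$. Since $\ln(1+(Q-1)/v)\le\ln(Q/v)=b(\ln q+s)$, we obtain
\begin{equation}\label{eq:low}
R(\delta;u,v)\ge1-\delta-\frac{c\Delta\ln q+\gamma s}{\ln q+s}-O(b\eta\Delta).
\end{equation}
Theorem~\ref{thm:main} and~\eqref{eq:gvasy} now give
\[
\alpha(\delta)-\RGV(\delta)\ge\Delta\,\frac{\beta s-(c-1)\ln q}{\ln q+s}-O(b\eta\Delta).
\]
As $bs=o(1)$, expanding $\cosh$ gives $c-1=(1+o(1))(b^2-1)s^2/24$. Hence $(c-1)\ln q=(1+o(1))\beta s/2$. Also $s=o(\ln q)$. So the fraction equals $(1+o(1))\,6\beta^2/((b^2-1)\ln^2q)$. The error term is absorbed because $b\eta=o(1/\ln^2Q)$ and $(b^2-1)\ln^2q\le\ln^2Q$.
\end{proof}

\begin{cor}\label{cor:gain}
The following estimates hold.
\begin{enumerate}
\item For $b=2$, fixed $\delta\in(0,1)$ and $q\to\infty$, we have~\eqref{eq:pair}.
\item For $q=2$, fixed $\delta\in[0.41,0.59]$ and even $b\to\infty$, the difference $\alpha(\delta)-\RGV(\delta)$ is $\Omega(2^{-b/2}/b^2)$ and $O(2^{-b/2})$.
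\item Let $\delta=1/2$, and suppose that $b$ is even or $q$ is not prime. If $Q$ exceeds an absolute constant, then $\alpha(\delta)-\RGV(\delta)$ is $\Omega(\Delta/\ln^2Q)$ and $O(\Delta)$, with absolute implied constants.
\end{enumerate}
\end{cor}
\begin{proof}
By~\eqref{eq:W}, $\Delta=2\sigma W(\xi)/\sqrt Q$. If $Q$ is a square, then $\gamma/\Delta=(1+o(1))/(2\sigma W(\xi))$. This ratio tends to $0$ in the first case. In the second case $2\sigma>0.983$, so $2\sigma W(\xi)>1.002$. In the third case $2\sigma W(\xi)>1.02$.

It remains to treat the third case when $Q$ is not a square. Then $q=p^r$ with $p$ prime and $r\ge3$, and $Q=p^{2k+1}$ with $p^k\ge Q^{1/3}$. Proposition~\ref{prop:ihara} gives $\gamma\sqrt Q\le(1+o(1))\cosh(\frac12\ln p)$. Since $\xi/2\ge\frac12\ln p$,
\[
W(\xi)=\cosh(\xi/2)\,W(\xi/2)>1.02\cosh\big(\tfrac12\ln p\big).
\]
Thus $\gamma/\Delta$ is eventually below a constant smaller than $1$ in every case, and Theorem~\ref{thm:gain} applies.
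\end{proof}

\begin{rmk}
Our results leave open the pair metric with $q\le11$, and the case of prime $q$ with odd $b$. We also do not know which power of $\ln q$ in~\eqref{eq:pair} is the true one.
\end{rmk}

\section{Construction and decoding beyond the Gilbert-Varshamov bound}

In this section $b=2$, so that $Q=q^2$ and $\gamma=1/(q-1)$. For large $q$ the random divisor class is not needed, and we can work with one-point codes.

We use three known facts. Firstly, the Garcia-Stichtenoth tower~\cite{GSt} over $\F_{q^2}$ consists of function fields with rational places $P_\infty,P_1,\dots,P_N$ such that $N\to\infty$ and $g/N\to\gamma$. Secondly, a generator matrix of the code $\{(f(P_1),\dots,f(P_N)):f\in\mL(mP_\infty)\}$ can be computed in polynomial time~\cite{Shum}. Thirdly, the Guruswami-Sudan algorithm~\cite{GS99} finds all words of this code at Hamming distance less than $N-\sqrt{Nm}$ from a given word. It runs in polynomial time given precomputed data of polynomial size, which do not depend on the received word~\cite{GS01}.

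\begin{theorem}\label{thm:dec}
Fix $\delta\in(0,1)$. For every sufficiently large prime power $q$ there is a rate
\[
R\ge\RGV(\delta)+\frac{(4-o(1))\sqrt{\delta(1-\delta)}}{\sqrt q\,\ln^3q},
\]
where $o(1)$ refers to $q\to\infty$, such that the following holds for infinitely many $n$.
\begin{enumerate}
\item A randomized algorithm running in time polynomial in $n$ outputs a generator matrix of a linear code in $\F_q^n$. With probability $1-e^{-\Omega(n)}$, this code has rate at least $R$ and pair distance at least $\delta n$.
\item Suppose that $\delta\ge3/4$ and that the code has pair distance at least $\delta n$. Given the precomputed data above, a codeword $\bx$ can be recovered in polynomial time from any $\by\in(\F_q^2)^n$ that differs from $\pi(\bx)$ in fewer than $\delta n/2$ pairs.
\end{enumerate}
\end{theorem}
\begin{proof}
Use the map~\eqref{eq:ev} with the fixed divisor $G=mP_\infty$, where $m=\lceil RN\rceil+g$, and with random $\lambda_i$. Take $s,c,u,v$ from~\eqref{eq:choice}.

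Consider a word $\bx$ with $z_0$ zero blocks. If $z_0>m$, then $\nu(\bx)=0$. Otherwise at most $Q^{m-z_0+1}$ functions of $\mL(G)$ vanish at the corresponding places, and each is mapped to $\bx$ with probability at most $(Q-1)^{z_0-N}$. As $v\le1$, in both cases
\[
\nu(\bx)\le Q^{m+1}(Q-1)^{-N}v^{z_0-m}.
\]
By Lemma~\ref{lem:trace}, the expected number of bad functions, in the sense of the proof of Theorem~\ref{thm:main}, is at most
\[
2Q\,(Q/v)^m(1-1/Q)^{-N}u^{-(1-\delta)n}\rho(u,v)^n.
\]
This is exponentially small if
\[
R+\gamma<M:=\frac{2(1-\delta)\ln u-2\Phi(u,v)+\ln(1-1/Q)}{\ln(Q/v)}.
\]
Choose $R=M-\gamma-1/q$. By~\eqref{eq:num},
\[
M=1-\delta-\frac{c\Delta\ln q}{\ln q+s}+O(1/q).
\]
So $R$ differs from the right side of~\eqref{eq:low} by $O(1/q)$, which is $o(q^{-1/2}/\ln^3q)$. The computation following~\eqref{eq:low}, with $\beta\to1$, gives the stated rate. This proves the first part. The same formula shows that $M<1-\delta$ for large $q$, so $m<(1-\delta)N$ for large $N$.

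For the second part, suppose that $t_0$ pairs of even index and $t_1$ pairs of odd index are wrong. Then $t_0+t_1<\delta n/2=\delta N$. The pairs of even index cover every coordinate exactly once. They spell a word of $\F_q^n$ that differs from $\bx$ in $t_0$ blocks. The pairs of odd index spell a second word, which differs from $\bx$ in at most $2t_1$ blocks. Since $\delta\ge3/4$,
\[
\min(t_0,2t_1)\le\frac23(t_0+t_1)<\frac23\delta N\le\frac{\delta N}{1+\sqrt{1-\delta}}=\big(1-\sqrt{1-\delta}\big)N<N-\sqrt{Nm}.
\]
In each of the two words, apply $\phi^{-1}$ to every block and divide by the corresponding $\lambda_i$. Run the Guruswami-Sudan algorithm on both results, and map the two lists back to $\F_q^n$. One of them contains $\bx$. As the pair distance is at least $\delta n$, the word $\bx$ is the only candidate whose read vector differs from $\by$ in fewer than $\delta n/2$ pairs.
\end{proof}

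\end{document}
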